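# Covert Throughput of Massive MIMO Fading Channels Against a Warden Who Searches for the Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massive MIMO is known to overcome the square-root law of covert communication when the warden stays where the beam happens to miss him. We consider a warden who chooses his channel matrix from an arbitrary compact set in every channel use, based on everything he has heard. The main channel is quasi-static Rayleigh. Its transmit correlation $\mathbf R$ is public, and its realization is known only to the legitimate parties. Under channel hardening, a block power constraint and mild bounds on peak power and warden SNR, we show that the covert throughput at variational distance $\delta$, when it diverges, is asymptotically $nN_b\log(1+G/N_b)$. Here $N_b$ is the number of receive antennas, and $G$ is the largest fidelity between $\mathbf R$ and an admissible average input covariance. The formula holds for every $\delta\in(0,1)$ if $N_b\to\infty$ and the warden has $N_w=o(\min\{N_b^2,\sqrt n/\log n\})$ antennas. For i.i.d. fading and a warden of bounded spectral norm, it holds whenever $N_w\le N_a$ and $N_w=o(n/\log^2 n)$, however slowly $N_b$ grows. In that case the rate is positive exactly when the number $N_a$ of transmit antennas is at least of order $\sqrt{nN_w}$. In these regimes a nonadaptive random patrol is optimal for the warden to first order, and no shared secret is needed if the throughput is much larger than $\sqrt{nN_w}$.

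## I. Introduction

Encryption protects the content of a transmission. Communication with low probability of detection (LPD) must also hide its existence. Over the scalar AWGN channel, this requirement limits $n$ channel uses to order $\sqrt n$ nats [2]–[4]. Abdelaziz and Koksal [1] asked whether spatial dimensions can remove this limit, and studied two kinds of warden. If Willie has the worst channel of bounded spectral norm, the square-root law remains. If he has a fixed random direction, a large array lets Alice reach Bob at full rate. They likened her narrow beam to a virtual wire, which Willie has to tap in order to detect her.

Consider now a Willie who looks for the wire. He knows the propagation statistics, the code, the timing and his noise level, but not Bob's fading coefficients. He may change his channel after every symbol, and the weak leakage he receives can tell him where to listen next. We ask how many nats, $K_n(\delta,\epsilon)$, Alice can send while keeping the sum of his error probabilities at least $1-\delta$, whatever strategy he uses.

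For unit noise variances, and under the conditions in Table I, the answer is

$$K_n^*=nN_b\log\Big(1+\frac{G}{N_b}\Big),\qquad G=\max_{\mathbf Q\in\mathcal Q}\Big(\operatorname{tr}\sqrt{\mathbf R^{1/2}\mathbf Q\mathbf R^{1/2}}\Big)^2,\tag{1}$$

where

$$\mathcal Q=\Big\{\mathbf Q\succeq0:\ \operatorname{tr}\mathbf Q\le P,\ \max_{\mathbf H\in\mathcal S_w}\|\mathbf H\mathbf Q\mathbf H^\dagger\|_F\le\frac{\theta}{\sqrt n}\Big\},\qquad \theta=2\Phi^{-1}\Big(\frac{1+\delta}{2}\Big).\tag{2}$$

Here $\mathcal S_w$ is the set of channels available to Willie and $\Phi$ is the standard normal distribution function. The objective in (1) is known as the fidelity of $\mathbf Q$ and $\mathbf R$.

**Table I. Summary of results.** All rows assume the model of Section II, channel hardening, and condition (A2) of Section IV.

| Result | Main channel | Willie | Shared secret | Throughput |
|---|---|---|---|---|
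| Theorem 1(a), (b) | Rayleigh, $N_b\to\infty$ | Any $\mathcal S_w$, $N_w=o(\min\{N_b^2,\sqrt n/\log n\})$ | Yes | $K_n^*$ |
| Theorem 1(a), (c) | Rayleigh, $N_b\ge1$ | Any $\mathcal S_w$, bounded $N_w$ | Yes | $K_n^*$ within a factor that tends to 1 as $\delta\to0$ |
| Theorem 2 | I.i.d. rows of kurtosis at most $\kappa$ | Any $\mathcal S_w$, $\kappa N_w=o(N_b)$ | Yes | $K_n^*$ |
| Theorem 3 | As in Theorem 1 | Also $\sqrt{nN_w}=o(K_n^*)$ | No | As in Theorem 1 |
| Corollary 1 | I.i.d. Rayleigh, $N_b\to\infty$ | Bounded norm, $N_w\le N_a$, $N_w=o(n/\log^2n)$ | Not if $N_w=o(N_a)$ | $K_n^*$ in closed form |

The contributions are the following.

- We prove a converse over all codes in a regime where the arrays grow with the blocklength. It identifies Willie's best patrol as an A-optimal experimental design.
- We show that a linear precoder meets this converse against all adaptive strategies, including those of wardens with far more antennas than Bob.
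- We show that one public codebook can defeat all these strategies at once.

**Related Work.** The closest earlier results are [1] and its sequel [5]. They show that a positive covert rate is achievable with a large array when Willie's channel does not change. Exact square-root constants under variational distance are known for discrete channels [6] and for fixed MIMO channels [7]. The constant $\theta$ and the use of a threshold test in our converse come from that line of work. Liu et al. [8] treat quasi-static fading with fixed arrays and a fixed unknown warden channel. A recent survey [9] observes that designs made against an energy detector need not remain covert against a location-adaptive warden. For secrecy, He and Yener [10] allow an arbitrarily varying eavesdropper channel.

In statistics, adaptive sensing sometimes gives little [11] and sometimes helps substantially [12]. For estimating a principal direction in dimension $d$ from two measurements per sample, it lowers the sample size from order $d^3$ to about $d^2$ [13]. That is the task Willie faces in locating a beam, so there is reason to expect that searching could help him.

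Our proofs use the Brascamp–Lieb inequality [16], the variational method for random matrices [17], Gaussian hypercontractivity [18], and the resolvability approach of [4].

## II. System Model and Problem Statement

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathcal V$ for variational distance. Logarithms are natural. All model parameters may depend on $n$, except $\delta,\epsilon\in(0,1)$.

### A. Communication Model

Alice has $N_a$ antennas, Bob has $r=N_b\le n$ and Willie has $M=N_w\le n$. In slot $t=1,\dots,n$, Bob and Willie receive

$$\mathbf y_t=\mathbf H_b\mathbf x_t+\mathbf e_{b,t},\qquad \mathbf z_t=\mathbf H_t\mathbf x_t+\mathbf e_t,$$

with independent $\mathcal{CN}(0,\mathbf I)$ noises. Except in Theorem 2, $\mathbf H_b=\boldsymbol\Xi^\dagger\mathbf R^{1/2}$, where $\mathbf R\succ0$ is public and $\boldsymbol\Xi\in\mathbb C^{N_a\times r}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Alice and Bob know $\mathbf H_b$. Willie is never given it.

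Let $\mathcal S_w$ be any nonempty compact set of $M\times N_a$ matrices, and put $\gamma_w=\max_{\mathbf H\in\mathcal S_w}\|\mathbf H\|^2$. A *strategy* of Willie chooses $\mathbf H_t\in\mathcal S_w$ as a measurable function of an independent random seed and $\mathbf z_1,\dots,\mathbf z_{t-1}$. Alice knows $\mathcal S_w$, but observes nothing of Willie.

### B. Problem Statement

Alice maps a uniform message in $\mathcal M$, the matrix $\mathbf H_b$, private randomness and possibly a shared secret to inputs that satisfy, almost surely,

$$\sum_t\|\mathbf x_t\|^2\le nP,\qquad \max_t\|\mathbf x_t\|^2\le n^{1/4}P.\tag{3}$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of Willie's seed and observations when Alice is silent and when she transmits. Both $\mathbb P_1$ and Bob's error probability are averaged over all randomness, including $\mathbf H_b$.

We define $K_n(\delta,\epsilon)$ as the largest $\log|\mathcal M|$ for which some code has error probability at most $\epsilon$ and satisfies $\mathcal V(\mathbb P_0,\mathbb P_1)\le\delta$ for every strategy. We write $K_n\simeq K_n^*$ if

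$$\lim_{\epsilon\downarrow0}\limsup_{n}\frac{K_n(\delta,\epsilon)}{K_n^*}\le1\quad\text{and}\quad\liminf_n\frac{K_n(\delta,\epsilon)}{K_n^*}\ge1\ \text{ for every }\epsilon.\tag{4}$$

## III. Motivating Examples

In both examples $r=M=P=1$, $\mathbf R=\mathbf I/N_a$ and $N_a\to\infty$. Willie can listen to any one transmit antenna with unit gain.

**Movement matters.** Let Alice secretly select $\lfloor\delta N_a\rfloor$ antennas and beamform from them at full power. A stationary Willie hears pure noise with probability at least $1-\delta$. The rate $\log(1+\delta)$ is therefore covert against him, however slowly $N_a$ grows. Against a moving Willie, Theorem 1(a) allows only $\mathcal O(N_a\sqrt n)$ nats.

**Average leakage does not decide covertness.** Replace Rayleigh fading by a channel in which Bob hears one uniformly chosen antenna, and let Alice send Gaussian symbols on that antenna. Her average covariance is $\mathbf I/N_a$, which belongs to $\mathcal Q$ for all $n\le\theta^2N_a^2$. Yet Willie can listen to each antenna for $\mathcal O(\log N_a)$ slots, and so detects her reliably within $\mathcal O(N_a\log N_a)$ slots. A proof of (1) must therefore control what he learns about the actual beam.

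## IV. Throughput with a Secret Codebook

### A. Worst Willie Patrol and Saddle Point Property

Let $\mathcal D$ be the convex hull of $\mathbf I/P$ and the matrices

$$\frac{\sqrt n}{\theta}\,\mathbf H^\dagger\mathbf B\mathbf H,\qquad \mathbf H\in\mathcal S_w,\quad \mathbf B\succeq0,\quad\|\mathbf B\|_F=1.$$

A pair $(\mathbf H,\mathbf B)$ describes a listening position and a weighted energy detector $\mathbf z^\dagger\mathbf B\mathbf z$.

**Proposition 1.** *The function $\mathbf D'\mapsto\operatorname{tr}(\mathbf R\mathbf D'^{-1})$ has a unique minimizer $\mathbf D\succ0$ on $\mathcal D$, and its minimum is $G$. The maximum in (1) is attained at $\mathbf Q_*=\mathbf D^{-1}\mathbf R\mathbf D^{-1}/G$.*

*Proof.* The set $\mathcal D$ is compact and contains $\mathbf I/P$. The function is strictly convex and diverges at singular matrices, so the minimizer exists and is unique. Call the minimum $G'$.

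A matrix $\mathbf Q\succeq0$ belongs to $\mathcal Q$ exactly when $\operatorname{tr}(\mathbf Q\mathbf D')\le1$ for all $\mathbf D'\in\mathcal D$. For such $\mathbf Q$, the Cauchy–Schwarz inequality for the trace norm gives

$$\operatorname{tr}\sqrt{\mathbf R^{1/2}\mathbf Q\mathbf R^{1/2}}=\|\mathbf Q^{1/2}\mathbf R^{1/2}\|_1\le\|\mathbf Q^{1/2}\mathbf D^{1/2}\|_F\|\mathbf D^{-1/2}\mathbf R^{1/2}\|_F\le\sqrt{G'}.$$

First-order optimality gives $\operatorname{tr}(\mathbf D^{-1}\mathbf R\mathbf D^{-1}\mathbf D')\le G'$ on $\mathcal D$. Hence $\mathbf D^{-1}\mathbf R\mathbf D^{-1}/G'\in\mathcal Q$, and substitution shows that it attains equality. ∎

This argument combines Alberti's variational formula for fidelity [14] with the equivalence theorem of optimal design [15]. Minimizing $\operatorname{tr}(\mathbf R\mathbf D^{-1})$ is the weighted A-optimal design problem.

### B. Evaluation of the Throughput

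Define

$$\mathbf T=\mathbf R^{1/2}\mathbf D^{-1}\mathbf R^{1/2},\qquad u=\max_{\mathbf H\in\mathcal S_w}\|\mathbf H\mathbf Q_*\mathbf H^\dagger\|,\qquad v=\max_{\mathbf H\in\mathcal S_w}\operatorname{tr}(\mathbf H\mathbf Q_*\mathbf H^\dagger).$$

Note that $\operatorname{tr}\mathbf T=G$. We use three conditions.

- **(A1)** $r\|\mathbf T\|=o(G)$ and $\|\mathbf Q_*\|=o(rP)$.
- **(A2)** $K_n^*\to\infty$ and $\gamma_wP=o(n^{1/4})$.
- **(A3)** $(1+nuv)\,v\log n\to0$.

Condition (A1) is the massive MIMO assumption: Alice has many more effective dimensions than Bob has antennas. Its second part is automatic when $r\to\infty$. Bernstein's inequality and a $1/4$-net of the unit sphere of $\mathbb C^r$ give

$$\|\boldsymbol\Xi^\dagger\mathbf T\boldsymbol\Xi-G\mathbf I\|=\mathcal O_P\big(\sqrt r\|\mathbf T\|_F+r\|\mathbf T\|\big).$$

Since $\|\mathbf T\|_F^2\le G\|\mathbf T\|$, (A1) implies the hardening property

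$$\big\|G^{-1}\mathbf H_b\mathbf D^{-1}\mathbf H_b^\dagger-\mathbf I\big\|\to0\quad\text{in probability}.\tag{5}$$

**Theorem 1.** *Assume (A1) and (A2), and allow an unlimited shared secret.*

*(a) The upper bound in (4) holds, even if Willie is restricted to i.i.d. channels $\mathbf H_t$.*

*(b) If (A3) holds and $nuv=o(r)$, then $K_n\simeq K_n^*$.*

*(c) For each $h>0$ there is a positive function $c_h(\delta)$, tending to $1$ as $\delta\to0$, with the following property. If (A3) holds and $nuv\le h\theta^2r$ for large $n$, then $\liminf_nK_n(\delta,\epsilon)/K_n^*\ge c_h(\delta)$ for every $\epsilon$.*

*Proof.* See Appendices A and C. ∎

For every $\mathcal S_w$, (2) gives

$$u\le\theta/\sqrt n,\qquad v\le\theta\sqrt{M/n}.\tag{6}$$

Thus $M=o(\min\{r^2,\sqrt n/\log n\})$ implies the extra hypotheses of (b). Bounded $M$ implies those of (c), even when Bob has one antenna.

Alice's scheme is linear. For a constant $c\in(0,1)$ she sends

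$$\mathbf x_t=\sqrt{c/G}\;\mathbf D^{-1}\mathbf H_b^\dagger\,\mathbf s_t.\tag{7}$$

The codeword symbols $\mathbf s_t$ are i.i.d. $\mathcal{CN}(0,\mathbf I_r/r)$, conditioned on $\|\mathbf s_t\|^2\le\beta:=6\log n$. The main step is the following bound, which is uniform over Willie's strategies.

**Proposition 2.** *Fix $g>0$ such that $\eta:=52g^{1/8}\le1/2$. Assume (A3) and $c^2nuv\le gr$ for large $n$. Then the input (7) satisfies*

$$\limsup_n\sup_{\rm strategies}\mathcal V(\mathbb P_0,\mathbb P_1)\le2\Phi\Big(\frac{c\theta}{2(1-\eta)}\Big)-1+\psi,\tag{8}$$

*where $\psi=4g^{3/4}+2g^{3/8}\sqrt{e^{8c^2\theta^2}-1}$.*

*Proof.* See Appendix B. ∎

When Bob has many more antennas than Willie, the fading need not be Gaussian.

**Theorem 2.** *Let the rows $\mathbf h_i^\dagger$ of $\mathbf H_b$ be i.i.d. with $\mathbb E\,\mathbf h_i\mathbf h_i^\dagger=\mathbf R$, and suppose that $\mathbb E|\mathbf a^\dagger\mathbf h_i|^4\le\kappa(\mathbf a^\dagger\mathbf R\mathbf a)^2$ for all $\mathbf a$. If (5) and (A2) hold and $\kappa M=o(r)$, then $K_n\simeq K_n^*$ with a shared secret.*

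*Proof.* See Appendix D. ∎

The second example of Section III has $\kappa=N_a$ and $r=1$, so it lies outside this range.

## V. Throughput Without a Shared Secret

We now let Willie know the codebook before he chooses his strategy.

**Theorem 3.** *If $nv+\log n=o(K_n^*)$, then parts (b) and (c) of Theorem 1 hold with a deterministic public codebook and no shared secret. In particular, $\sqrt{nM}=o(K_n^*)$ is sufficient.*

*Proof.* See Appendix E. The last assertion follows from (6). ∎

The code extracts no key from $\mathbf H_b$. Alice uses that matrix only for precoding and for checking (3).

## VI. Covert Communication with Massive MIMO: Explicit Laws

First take the class of [1], $\mathcal S_w=\{\mathbf H:\|\mathbf H\|^2\le\gamma_w\}$, with $M\le N_a$ and $M=o(n/\log^2n)$.

**Corollary 1.** *Let $\mathbf R=(\lambda_b/N_a)\mathbf I$, with $\lambda_b,\gamma_w,P$ fixed and positive, and let $r=o(N_a)$. Then*

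$$G=\lambda_b\min\Big\{P,\ \frac{\theta N_a}{\gamma_w\sqrt{nM}}\Big\}.\tag{9}$$

*If $r\to\infty$, then $K_n\simeq K_n^*$. For any $r\ge1$, parts (a) and (c) of Theorem 1 apply, with $h=1$. No shared secret is needed if $M=o(N_a)$.*

*Proof.* Put $q_0=\theta/(\gamma_w\sqrt{nM})$ and $q=\min\{P/N_a,q_0\}$. For every rank-$M$ orthogonal projection $\boldsymbol\Pi$, the set $\mathcal D$ contains $\boldsymbol\Pi/(q_0M)$. It therefore contains $\mathbf I/(qN_a)$.

This matrix and $q\mathbf I\in\mathcal Q$ both give the value $\lambda_bN_aq$, so both are optimal. We get $\|\mathbf T\|/G=1/N_a$, $u=\gamma_wq$, $v=M\gamma_wq$ and $nuv\le\theta^2$. Also, $K_n^*$ is of order $nG$, which is at least of order $\sqrt n$. Conditions (A1)–(A3) follow, and $nv/K_n^*=\mathcal O(M/N_a)$. ∎

The throughput is thus of order

$$\min\{n,\ N_a\sqrt{n/M}\}.$$

Against a searching warden, it grows linearly in $N_a$ until it saturates. When $r\to\infty$, the rate without any LPD constraint is attained once $N_a\ge(\gamma_wP/\theta)\sqrt{nM}$.

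**Corollary 2.** *For the same class and any $\mathbf R\succ0$, put $N_{\mathbf R}=\operatorname{tr}\sqrt{\mathbf R}/\|\sqrt{\mathbf R}\|$. If $M\le N_{\mathbf R}$ and $q_0N_a\le P$, then*

$$G=\frac{\theta\,(\operatorname{tr}\sqrt{\mathbf R})^2}{\gamma_w\sqrt{nM}}.$$

*If also (A2) holds, $r\to\infty$ and $r=o(N_{\mathbf R})$, then $K_n\simeq K_n^*$.*

*Proof.* The matrix $M\sqrt{\mathbf R}/\operatorname{tr}\sqrt{\mathbf R}$ has trace $M$ and eigenvalues in $[0,1]$. It is therefore an average of rank-$M$ projections, and $\sqrt{\mathbf R}/(q_0\operatorname{tr}\sqrt{\mathbf R})\in\mathcal D$. This matrix and $q_0\mathbf I\in\mathcal Q$ both give the stated value. Finally, $\|\mathbf T\|/G=1/N_{\mathbf R}$, $nuv=\theta^2$ and $v=\theta\sqrt{M/n}$. ∎

Here the optimal precoder is proportional to $\mathbf R^{-1/2}\mathbf H_b^\dagger$. Alice whitens her beam, so that the public correlation tells Willie nothing about where to listen.

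**Example.** Let $\mathbf R=\operatorname{diag}(\rho_i)$ in a basis of orthogonal beams. Suppose a single-antenna Willie can listen to beam $i$ with power gain $\gamma_i>0$. If the power constraint is inactive, then

$$G=\frac{\theta}{\sqrt n}\Big(\sum_i\sqrt{\rho_i/\gamma_i}\Big)^2.$$

The saddle point consists of $\mathbf Q_*=\operatorname{diag}(\theta/(\gamma_i\sqrt n))$ and the patrol that visits beam $i$ with probability proportional to $\sqrt{\rho_i/\gamma_i}$.

## VII. Discussion

**Impact of CSI.** The constraint in (2) involves Alice's covariance averaged over the fading, while Bob benefits from its realization. This is the source of the gain. It requires perfect main-channel CSI at Alice and Bob that is withheld from Willie. The compound model of [1] makes $\mathbf H_b$ public, and our achievability results do not apply to it.

**Impact of the array sizes.** For fixed $N_b$ and fixed $\delta$, we determine the throughput only within a constant factor. We also do not know whether the condition $nuv=o(r)$ is necessary for general sets $\mathcal S_w$.

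**Peak power.** The peak constraint in (3) and the bound on $\gamma_wP$ are needed only for the converse. They exclude very strong bursts that a patrol is unlikely to sample.

## VIII. Summary and Conclusions

Under the stated power, hardening and antenna conditions, we determined the first-order covert throughput of massive MIMO against a warden who adaptively chooses his channel. One convex program gives both Alice's precoder and Willie's patrol. Moving can help Willie greatly, but in these regimes adapting his movement to his observations brings no further first-order gain. The virtual wire of [1] therefore withstands a search, and it does so with a public codebook when the throughput is much larger than $\sqrt{nN_w}$.

## Appendix A: Proof of Theorem 1(a)

Write

$$\mathbf D=(1-a)\frac{\mathbf I}{P}+a\frac{\sqrt n}{\theta}\mathbf D_w,\qquad\mathbf D_w=\mathbb E_\pi[\mathbf H^\dagger\mathbf B\mathbf H],$$

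where $a\in[0,1]$ and $\pi$ is a distribution on admissible pairs. Willie draws $(\mathbf H_t,\mathbf B_t)$ i.i.d. from $\pi$ and computes

$$S=n^{-1/2}\sum_t(\mathbf z_t^\dagger\mathbf B_t\mathbf z_t-\operatorname{tr}\mathbf B_t).$$

Let $S_0$ be the same sum with $\mathbf e_t$ in place of $\mathbf z_t$. Its summands are i.i.d. and centered, with variance $1$ and fourth moment at most $9$. Hence $S_0$ converges in law to $\mathcal N(0,1)$.

Condition on Alice's input, and put $\mu=n^{-1/2}\sum_t\mathbf x_t^\dagger\mathbf D_w\mathbf x_t$. With $\mathbf m_t=\mathbf H_t\mathbf x_t$,

$$S-S_0=n^{-1/2}\sum_t\big(\mathbf m_t^\dagger\mathbf B_t\mathbf m_t+2\operatorname{Re}\mathbf e_t^\dagger\mathbf B_t\mathbf m_t\big).$$

This has mean $\mu$. By $\|\mathbf B_t\|\le1$, (3) and (A2), its variance is at most $(\gamma_wPn^{1/4}+2)\mu/\sqrt n=o(1)\mu$.

Fix $\theta'>\theta$ and consider the test $S>\theta'/2$. Its false-alarm probability tends to $1-\Phi(\theta'/2)$. By Chebyshev's inequality, its detection probability is at least $\Phi(\theta'/2)-o(1)$, uniformly over inputs with $\mu\ge\theta'$. Covertness therefore forces

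$$\Pr(\mu<\theta')\ge2\Phi(\theta'/2)-1-\delta-o(1).$$

Fix $\zeta>0$. Let $\mathcal E$ be the event that $\mu<\theta'$ and $\|\mathbf H_b\mathbf D^{-1}\mathbf H_b^\dagger\|\le(1+\zeta)G$. By (5), $\Pr(\mathcal E)\ge p$ for large $n$, where $p>0$ depends only on $\theta'$ and $\delta$. On $\mathcal E$ we have $\sum_t\mathbf x_t^\dagger\mathbf D\mathbf x_t\le n\theta'/\theta$, and so

$$\sum_t\|\mathbf H_b\mathbf x_t\|^2\le\alpha nG,\qquad\alpha=(1+\zeta)\theta'/\theta.$$

Now condition on $\mathcal E$, which is independent of Bob's noise. The error probability is at most $\epsilon/p$. The conditioned law has density at most $1/p$ with respect to the original law. The entropy of the message, given the secret and $\mathbf H_b$, is therefore at least $\log|\mathcal M|-\log(1/p)$. Fano's inequality and the Gaussian entropy bound in $nr$ complex dimensions give

$$(1-\epsilon/p)\log|\mathcal M|\le\log(2/p)+nr\log(1+\alpha G/r)\le\log(2/p)+\alpha K_n^*.$$

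Divide by $K_n^*$. Let $n\to\infty$, then $\epsilon\downarrow0$, and finally $\alpha\downarrow1$. ∎

## Appendix B: Proof of Proposition 2

We show that Willie's posterior on the fading is sub-Gaussian as long as a certain quadratic form is small (Lemma 1). No strategy is likely to make that form large (Lemma 2). A central limit argument then gives the exact detection bound (Lemma 3).

In this appendix, $\theta,u,v$ stand for $c\theta,cu,cv$. We may assume $u>0$. Under (7),

$$\mathbf z_t=\mathbf C_t\boldsymbol\Xi\mathbf s_t+\mathbf e_t,\qquad\mathbf C_t=\sqrt{c/G}\,\mathbf H_t\mathbf D^{-1}\mathbf R^{1/2}.$$

The matrix $\boldsymbol\Sigma_t=\mathbf C_t\mathbf C_t^\dagger=c\mathbf H_t\mathbf Q_*\mathbf H_t^\dagger$ satisfies

$$\|\boldsymbol\Sigma_t\|_F\le\theta/\sqrt n,\qquad\|\boldsymbol\Sigma_t\|\le u,\qquad\operatorname{tr}\boldsymbol\Sigma_t\le v.$$

Write $\mathbf s_t=\varepsilon_t\mathbf b_t$, where $\mathbf b_t$ has the law of $\mathbf s_t$ and $\varepsilon_t$ is independent and uniform on $\{\pm1,\pm i\}$. Under $\mathbb P_0$, generate the $\mathbf b_t$ independently of everything else. Truncating the radius of a Gaussian vector decreases its radial moments. Hence, for any matrix $\mathbf Y$,

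$$\mathbb E\|\mathbf b_t\|^2\le1,\qquad\mathbb E\|\mathbf Y\mathbf b_t\|^4\le2\|\mathbf Y\|_F^4/r^2.\tag{10}$$

Let $\mathcal F_t$ be generated by Willie's seed and $(\mathbf z_l,\mathbf b_l)_{l\le t}$. Define a Hermitian form on $\mathbb C^{N_a\times r}$ by

$$A_t(\mathbf X)=\sum_{l\le t}\big(|\mathbf z_l^\dagger\mathbf C_l\mathbf X\mathbf b_l|^2-\|\mathbf C_l\mathbf X\mathbf b_l\|^2\big).$$

Let $\tau$ be the first $t$ at which its largest eigenvalue exceeds $\eta$, and put $\omega=1/(1-\eta)\le2$.

**Lemma 1.** *On $\{t\le\tau\}$, for every matrix $\mathbf Y$,*

$$\mathbb E_1\big[e^{2\operatorname{Re}\operatorname{tr}(\mathbf Y^\dagger\boldsymbol\Xi)}\mid\mathcal F_{t-1}\big]\le e^{\omega\|\mathbf Y\|_F^2}.\tag{11}$$

*On the same event, let $\mathbf m,\mathbf m'$ be independent draws from the law of $\mathbf C_t\boldsymbol\Xi\mathbf s_t$ given $\mathcal F_{t-1}$. For $j=1,3$, uniformly over strategies and histories,*

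$$\mathbb E\,e^{2j\operatorname{Re}\mathbf m^\dagger\mathbf m'}\le1+(1+o(1))\,j^2\omega^2\theta^2/n.\tag{12}$$

*If one also conditions on $\mathbf b_t$, then (12) holds with its last term multiplied by $\|\mathbf b_t\|^4$.*

*Proof.* Write $\mathbf z_l^\dagger\mathbf C_l\mathbf X\mathbf b_l=x+iy$. Averaging over $\varepsilon_l$, the likelihood of $\boldsymbol\Xi=\mathbf X$ in slot $l$, relative to pure noise, is

$$e^{-\|\mathbf C_l\mathbf X\mathbf b_l\|^2}\cosh(x+y)\cosh(x-y).$$

The function $s^2/2-\log\cosh s$ is even and convex. The posterior density is therefore proportional to

$$\exp\big(-\|\mathbf X\|_F^2+A_{t-1}(\mathbf X)-\Psi(\mathbf X)\big),$$

with $\Psi$ even and convex. It has mean zero. On $\{t\le\tau\}$, its negative logarithm has real Hessian at least $2(1-\eta)\mathbf I$.

The Brascamp–Lieb inequality [16] implies that, under a density $e^{-W}$ with $\nabla^2W\succeq\ell\mathbf I$, a linear function $f$ has variance at most $\|\nabla f\|^2/\ell$. Exponential tilting by $f$ does not change the Hessian. For $f=2\operatorname{Re}\operatorname{tr}(\mathbf Y^\dagger\mathbf X)$, the log moment generating function thus has second derivative at most $2\omega\|\mathbf Y\|_F^2$ everywhere. Integrating twice proves (11).

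The right side of (11) is the moment generating function of a matrix with i.i.d. $\mathcal{CN}(0,\omega)$ entries. The exponent in (12) is real-linear in each of the two copies of $\boldsymbol\Xi$. By Tonelli's theorem we may replace them, one at a time, by such Gaussian matrices. Given the symbols $\mathbf s,\mathbf s'$, this yields the upper bound

$$\det\big(\mathbf I-j^2\omega^2\|\mathbf s\|^2\|\mathbf s'\|^2\boldsymbol\Sigma_t^2\big)^{-1}\le\big(1-j^2\omega^2\|\mathbf s\|^2\|\mathbf s'\|^2\theta^2/n\big)^{-1}.$$

Since $\beta^2/n\to0$, both remaining claims follow, using (10) for the first. ∎

**Lemma 2.** *Uniformly over strategies, $\mathbb P_0(\tau\le n)\le4g^{3/4}+o(1)$.*

*Proof.* We use a martingale form of Catoni's variational method, as developed in [17]. Set

$$\lambda=g^{-1/2},\qquad k=\max\{1,nuv/g\}\le r,\qquad a^2=kv/u\ge k.$$

By (A3), $\beta kv\to0$.

*A supermartingale.* For fixed $\mathbf X$, put

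$$w_t=\|\mathbf C_t\mathbf X\mathbf b_t\|^2,\qquad\bar w_t=\min\{w_t,1/(2\lambda)\},\qquad\chi_t=|\mathbf z_t^\dagger\mathbf C_t\mathbf X\mathbf b_t|^2/w_t,$$

with $\chi_t=1$ if $w_t=0$. Then $A_t(\mathbf X)=\sum_{l\le t}w_l(\chi_l-1)$. Under $\mathbb P_0$, given $\mathcal F_{t-1}$ and $\mathbf b_t$, the variable $\chi_t$ is standard exponential whenever $w_t>0$.

For $0\le s\le1/2$ we have $e^{-s}/(1-s)\le1+s^2$. Together with (10), this shows that $e^{Y_t(\mathbf X)}$ is a supermartingale, where

$$Y_t(\mathbf X)=\sum_{l\le t}\Big(\lambda\bar w_l(\chi_l-1)-\frac{2\lambda^2}{r^2}\|\mathbf C_l\mathbf X\|_F^4\Big).$$

Let $\boldsymbol\Gamma$ be an independent standard complex Gaussian matrix. The average $\mathbb E_{\boldsymbol\Gamma}e^{Y_t(\boldsymbol\Gamma)}$ is also a supermartingale. By Ville's inequality it stays below $\exp(g^{-1/4})$ for all $t$, except with probability at most $\exp(-g^{-1/4})\le2g^{3/4}$.

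For $\|\mathbf U\|_F=1$, the law of $a\mathbf U+\boldsymbol\Gamma$ has relative entropy $a^2$ from that of $\boldsymbol\Gamma$. Outside the exceptional event, the Donsker–Varadhan inequality gives, simultaneously for all $t$ and $\mathbf U$,

$$\mathbb E_{\boldsymbol\Gamma}Y_t(a\mathbf U+\boldsymbol\Gamma)\le a^2+g^{-1/4}.\tag{13}$$

From now on, let $\mathbf X=a\mathbf U+\boldsymbol\Gamma$.

*The main terms.* We have $\mathbb E_{\boldsymbol\Gamma}A_t(\mathbf X)=a^2A_t(\mathbf U)+\operatorname{tr}A_t$, and

$$\mathbb E_{\boldsymbol\Gamma}\|\mathbf C_l\mathbf X\|_F^4\le8(a^4u^2+2r^2v^2)\le24r^2v^2.$$

The process $\operatorname{tr}A_t=\sum_{l\le t}\|\mathbf b_l\|^2(\mathbf z_l^\dagger\boldsymbol\Sigma_l\mathbf z_l-\operatorname{tr}\boldsymbol\Sigma_l)$ is a martingale. Its variance at time $n$ is at most $2nuv\le2ga^4$. By Kolmogorov's inequality, $\max_t|\operatorname{tr}A_t|\le g^{1/8}a^2$ except with probability at most $2g^{3/4}$.

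*The truncation.* Given $\mathbf C_l$ and $\mathbf b_l$, we have $w_l\le2\beta(kv+Z)$, where $Z$ is the squared norm of a $\mathcal{CN}(0,\boldsymbol\Sigma_l)$ vector. For large $n$, the event $w_l>1/(2\lambda)$ requires $Z>1/(8\lambda\beta)$.

Now $\mathbb Ee^{Z/(2u)}\le e^{v/u}$, $\beta v\to0$ and $u\le\theta/\sqrt n$. This event therefore has $\boldsymbol\Gamma$-probability $e^{-\Omega(\sqrt n/\log n)}$, uniformly in $\mathbf U$. Also $\mathbb E_{\boldsymbol\Gamma}w_l^2=\mathcal O(1)$, and $\chi_l\le\|\mathbf z_l\|^2$ when $w_l>0$. By Cauchy–Schwarz,

$$\sum_{l\le t}\mathbb E_{\boldsymbol\Gamma}[(w_l-\bar w_l)(\chi_l-1)]\le e^{-\Omega(\sqrt n/\log n)}\sum_{l\le n}\|\mathbf z_l\|^2.$$

The right side is $o_P(1)$, because the last sum has mean $nM\le n^2$.

*Conclusion.* Insert these estimates into (13) and divide by $\lambda a^2$. Outside events of total probability at most $4g^{3/4}$, for all $t\le n$ and all $\mathbf U$,

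$$A_t(\mathbf U)\le\frac{1+g^{-1/4}}{\lambda}+48\lambda\frac{nuv}{k}+g^{1/8}+o_P(1)\le51g^{1/8}+o_P(1).$$

The error term does not depend on $t$ or $\mathbf U$, and $\eta=52g^{1/8}$. ∎

**Lemma 3.** *Fix $\sigma>0$. Suppose that under $\mathbb P'$, given Willie's past, $\mathbf z_t=\mathbf m_t+\mathbf e_t$ with $\mathbf m_t$ independent of $\mathbf e_t$. Suppose that two independent draws from the conditional law of $\mathbf m_t$ always satisfy*

$$\mathbb Ee^{2j\operatorname{Re}\mathbf m^\dagger\mathbf m'}\le1+j^2\sigma^2/n,\qquad j=1,3.$$

*Then $\limsup_n\mathcal V(\mathbb P_0,\mathbb P')\le2\Phi(\sigma/2)-1$.*

*Proof.* Let $f_j$ be the density of $\sqrt j\,\mathbf m+\mathbf e$ relative to that of $\mathbf e$. Gaussian integration gives

$$\|f_j\|_2^2=\mathbb Ee^{2j\operatorname{Re}\mathbf m^\dagger\mathbf m'}.\tag{14}$$

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $f_3-1$ to $f_1-1$. By Nelson's theorem [18], it is a contraction from $L^2$ to $L^4$. Hence $\|f_1-1\|_4^4\le81\sigma^4/n^2$.

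The likelihood ratio is therefore $L=\prod_t(1+d_t)$, where the $d_t$ are $\mathbb P_0$-martingale differences. Their conditional variances sum to some $V\le\sigma^2$, and $\sum_t\mathbb E_0d_t^4\to0$. It follows that $\max_t|d_t|\to0$ and $\sum_td_t^2-V\to0$ in probability. Thus

$$\log L=\sum_td_t-V/2+o_P(1).$$

Append $n$ increments $d'_t$ that, given the observations, are i.i.d. $\mathcal N(0,(\sigma^2-V)/n)$. Put $L'=L\exp(\sum_td'_t-(\sigma^2-V)/2)$. The extended martingale has total conditional variance exactly $\sigma^2$, and its fourth moments sum to $o(1)$. Under these two conditions, the martingale central limit theorem [19] gives convergence to $\mathcal N(0,\sigma^2)$. So $\log L'$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$.

The conditional mean of $L'$ given the observations is $L$. By Jensen's inequality,

$$\mathcal V(\mathbb P_0,\mathbb P')=\mathbb E_0(1-L)_+\le\mathbb E_0(1-L')_+\to2\Phi(\sigma/2)-1.\qquad∎$$

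*Completion of the proof.* Take any sequence of strategies. For the analysis only, let $\tilde{\mathbb P}_1$ be the law under which Alice falls silent after slot $\tau$. It agrees with $\mathbb P_1$ on $\{\tau\ge n\}$, and both laws give this event the same probability.

By (10) and the last claim of Lemma 1, each factor of the likelihood ratio of $\tilde{\mathbb P}_1$ to $\mathbb P_0$ on $\mathcal F_n$ has conditional second moment at most $1+(8+o(1))\theta^2/n$. The ratio thus has variance at most $e^{8\theta^2}-1+o(1)$. Cauchy–Schwarz and Lemma 2 give

$$\mathbb P_1(\tau<n)\le\psi+o(1).\tag{15}$$

Under $\tilde{\mathbb P}_1$, given Willie's own past, the law of his noiseless signal is a mixture of laws satisfying (12), including possibly the point mass at zero. By (14), the left side of (12) is convex in that law, so the mixture also satisfies (12). Lemma 3 therefore applies to $\tilde{\mathbb P}_1$ with any $\sigma>\omega\theta$. The triangle inequality and (15) prove (8). ∎

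## Appendix C: Proof of Theorem 1(b) and (c)

Alice and Bob share a random codebook with the symbol law of (7). For an untruncated symbol, $\mathbb Ee^{\|\mathbf s\|^2/2}\le2$, so truncation removes probability at most $2n^{-3}$. For large $n$, the density of a codeword is thus at most twice its Gaussian density.

**Power.** Let $\mathbf V=\mathbf D^{-1}\mathbf H_b^\dagger/\sqrt G$ and $\hat p=\|\mathbf V\|_F^2/r$. Then $\mathbb E\hat p=\operatorname{tr}\mathbf Q_*\le P$. By (A1), $\operatorname{Var}\hat p=\|\mathbf Q_*\|_F^2/r=o(P^2)$.

Given $\mathbf V$, a Gaussian symbol satisfies $\mathbb E\|\mathbf V\mathbf s\|^2=\hat p$ and $\mathbb E\exp(\|\mathbf V\mathbf s\|^2/(2\hat p))\le2$. Since $c<1$, Chebyshev's inequality and a union bound show that (3) holds with probability $1-o(1)$. When it fails, Alice stays silent. This changes the error probability, and the variational distance for every strategy, by $o(1)$.

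**Reliability.** Fix $\zeta\in(0,1)$. By (5), $\mathbf H_b\mathbf V\succeq(1-\zeta)\sqrt G\,\mathbf I$ with probability $1-o(1)$. Bob can then invert this matrix and add noise to obtain $nr$ uses of a scalar AWGN channel with SNR $\varrho=c(1-\zeta)^2G/r$.

For Gaussian inputs, the information density has mean

$$I=nr\log(1+\varrho)\ge c(1-\zeta)^2K_n^*\to\infty$$

and variance $2nr\varrho/(1+\varrho)\le2I$. Threshold decoding therefore has vanishing error for $|\mathcal M|=\lfloor e^{(1-\zeta)I}\rfloor$. Truncation multiplies each term of its error bound by at most four. As $\zeta$ is arbitrary, any fraction of $K_n^*$ below $c$ can be sent reliably.

**Covertness.** With a secret codebook, the transmitted symbols are i.i.d. and Proposition 2 applies. It suffices to choose $c$ and $g$, subject to its hypotheses, so that

$$2\Phi\Big(\frac{c\theta}{2(1-\eta)}\Big)-1+2\psi<\delta.\tag{16}$$

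The second $\psi$ is reserved for Appendix E.

In case (b), $g$ may be arbitrarily small. Hence (16) can be met for every $c<1$.

In case (c), take $g=hc^2\theta^2$. For fixed $\delta$, both (16) and $\eta\le1/2$ hold when $c$ is small enough. For fixed $c<1$ and $\delta\to0$, we have $\eta\to0$, $\psi=\mathcal O(\theta^{3/2})$ and $\delta\sim\theta/\sqrt{2\pi}$. The left side of (16) is then $(c+o(1))\delta$. Define $c_h(\delta)$ as the supremum of the admissible values of $c$. ∎

## Appendix D: Proof of Theorem 2

Appendix A and the reliability argument of Appendix C use only (5) and (A2). Use (7) with untruncated Gaussian symbols.

By Minkowski's inequality, the moment assumption gives $\mathbb E\|\mathbf Y\mathbf h_i\|^4\le\kappa(\mathbb E\|\mathbf Y\mathbf h_i\|^2)^2$ for every matrix $\mathbf Y$. Thus $\operatorname{Var}\hat p\le\kappa P^2/r=o(P^2)$, and the power argument is unchanged.

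Given $\mathbf H_b$ and Willie's past, $\mathbf z_t\sim\mathcal{CN}(0,\mathbf I+\hat{\boldsymbol\Sigma}_t)$, where $\hat{\boldsymbol\Sigma}_t=(c/r)\mathbf H_t\mathbf V\mathbf V^\dagger\mathbf H_t^\dagger$. Let $\mathbb P'$ be the law in which this matrix is replaced by $\boldsymbol\Sigma_t=c\mathbf H_t\mathbf Q_*\mathbf H_t^\dagger$.

Under $\mathbb P'$, Willie's choices are independent of $\mathbf H_b$. Given $\mathbf H_t$, the matrix $\hat{\boldsymbol\Sigma}_t$ is then an average of $r$ i.i.d. matrices with mean $\boldsymbol\Sigma_t$. So $\boldsymbol\Delta_t=\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_t$ satisfies $\mathbb E'\|\boldsymbol\Delta_t\|_F^2\le\kappa v^2/r$.

The symmetrized relative entropy of the two Gaussian laws is

$$\operatorname{tr}\big[(\mathbf I+\boldsymbol\Sigma_t)^{-1}\boldsymbol\Delta_t(\mathbf I+\hat{\boldsymbol\Sigma}_t)^{-1}\boldsymbol\Delta_t\big]\le\|\boldsymbol\Delta_t\|_F^2.$$

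Convexity, the chain rule and (6) give

$$\mathrm{KL}(\mathbb P'\|\mathbb P_1)\le n\kappa v^2/r\le\kappa\theta^2M/r\to0.$$

Under $\mathbb P'$, the expectation in Lemma 3 equals $\det(\mathbf I-j^2\boldsymbol\Sigma_t^2)^{-1}$. That lemma therefore applies with any $\sigma\in(c\theta,\theta)$. With Pinsker's inequality, $\limsup_n\mathcal V(\mathbb P_0,\mathbb P_1)\le2\Phi(\sigma/2)-1<\delta$ for every sequence of strategies. ∎

## Appendix E: Proof of Theorem 3

Draw the codebook as in Appendix C, and at first omit the silencing rule. Given $\boldsymbol\Xi$ and a codeword $\mathbf s^n$, the likelihood ratio of Willie's observations is

$$\Lambda=\exp\sum_t\big(2\operatorname{Re}\mathbf z_t^\dagger\mathbf C_t\boldsymbol\Xi\mathbf s_t-\|\mathbf C_t\boldsymbol\Xi\mathbf s_t\|^2\big).$$

Whatever the strategy, the observations and $\boldsymbol\Xi$, the function $\mathbf s^n\mapsto\log\Lambda$ lies in one fixed real space of quadratic polynomials. With constants included, this space has dimension $d\le n(r^2+2r)+1\le4n^3$. Its positivity sets form a class of VC dimension at most $d$.

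For a class of VC dimension $d$ and $m$ i.i.d. samples, the expected largest difference between empirical and true probabilities is $\mathcal O(\sqrt{d/m})$ [20]. Put $J=|\mathcal M|^{1/4}$ and use $\min\{\Lambda,J\}=\int_0^J\mathbf 1\{\Lambda>y\}\,dy$. The codebook average of $\min\{\Lambda,J\}$ is then within some $\Delta$ of its i.i.d. expectation. Here $\Delta$ depends only on the codebook, and

$$\mathbb E\Delta=\mathcal O\big(n^{3/2}|\mathcal M|^{-1/4}\big)\to0,$$

because $\log n=o(K_n^*)$.

Let $L_{\rm code}$ and $L$ be Willie's likelihood ratios for the fixed codebook and for i.i.d. symbols. Averaging over $\boldsymbol\Xi$ gives

$$L_{\rm code}\ge L-\mathbb E_{\boldsymbol\Xi,\mathbf s^n}[\Lambda\mathbf 1\{\Lambda>J\}]-\Delta.$$

With $\mathbb P_1$ denoting the i.i.d. law, it follows that for all strategies simultaneously,

$$\mathcal V(\mathbb P_0,\mathbb P_{\rm code})=\mathbb E_0(1-L_{\rm code})_+\le\mathcal V(\mathbb P_0,\mathbb P_1)+\mathbb P_1(\Lambda>J)+\Delta.\tag{17}$$

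To bound the middle term, use the stopped law $\tilde{\mathbb P}_1$ of Appendix B, and let $\mathbf m_t$ be Willie's noiseless signal under it. Expanding (11) to second order shows that the posterior covariance of $\boldsymbol\Xi$ is at most $2\mathbf I$ on $\{t\le\tau\}$. Hence $\tilde{\mathbb E}_1\sum_t\|\mathbf m_t\|^2\le2nv$.

On $\{\tau\ge n\}$,

$$\log\Lambda=\sum_t\big(\|\mathbf m_t\|^2+2\operatorname{Re}\mathbf e_t^\dagger\mathbf m_t\big).$$

Under $\tilde{\mathbb P}_1$, the right side has mean absolute value at most $2nv+2\sqrt{nv}=o(\log J)$. Markov's inequality and (15) give $\mathbb P_1(\Lambda>J)\le\psi+o(1)$, uniformly over strategies.

Finally, the sum of $\Delta$, the decoding error probability and the probability of violating (3) has vanishing expectation over the codebook. Choose codebooks for which this sum vanishes, and restore the silencing rule. By (8), (16) and (17), the resulting public code is reliable and is $\delta$-covert against every strategy for all large $n$. ∎
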